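# A Short Analysis of Policy Transfer from Uncertain Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study why the PTUM algorithm of Tirinzoni, Poiani and Restelli (2020) needs few queries to transfer a near-optimal policy from a finite set of approximate models. First, we give a short proof of its PAC guarantee. The proof rests on a deterministic fact: any two models that survive the algorithm's tests nearly agree at every state-action pair that has been sampled often. Under the original assumptions, it lowers the constant in the sample complexity from 128 to 24 and replaces a max-min in the denominator by a min-max. Then, we show that the claim of $\epsilon$-optimality is false as printed, because its proof uses an error bound that is missing from the stated assumption. We prove the claim with that bound made explicit. Finally, we prove that without it the exact guarantee is $\epsilon/(1-\gamma)$, and that a change of stopping rule restores the whole theorem.

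## 1. Introduction

An agent that has solved several reinforcement learning (RL) tasks can approach a new one by finding out which old solution fits it. This identification strategy was analyzed by Dyagilev et al. (2008) and Brunskill & Li (2013). Tirinzoni et al. (2020), henceforth TPR, made it active. Their algorithm, Policy Transfer from Uncertain Models (PTUM), keeps the approximate models that are compatible with the data and queries a generative model where two of them disagree most. Their main result (TPR, Theorem 1) states that PTUM returns an $\epsilon$-optimal policy after a number of queries that scales with the smaller of the number of tasks and the number of state-action pairs.

Much of the work in their proof comes from a mismatch. The sampling rule compares two arbitrary surviving models, whereas the elimination argument compares one model with the unknown target. To connect the two, TPR introduce the survivors farthest from and closest to the target and relate the sampling index to the time needed to eliminate the farthest one. They conclude with two counting arguments, one over state-action pairs and one over elimination phases.

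This paper answers two questions: (1) can the analysis avoid tracking which model is eliminated? (2) which bounds on the model error does the guarantee need?

First, in Section 3, we bound the information between *any* two survivors by the inverse of the number of samples, up to a logarithmic factor. This controls the sampling index directly, and the sample complexity follows by multiplying the number of queried pairs by the number of queries per pair. Then, in Section 4, we turn to the second question. A two-state example shows that the $\epsilon$-optimality claim cannot be proved under the assumption as printed. We give two repairs, both of which keep the full conclusion. One states the error bound that the original proof uses, and the other keeps the printed assumption and changes the stopping rule. The proofs import only the concentration inequalities of Maurer & Pontil (2009), from which the algorithm's tests are built, and the contraction property of Bellman operators.

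## 2. Preliminaries

All Markov decision processes (MDPs) below share $S$ states, $A$ actions and a discount factor $\gamma\in[0,1)$, and have rewards in $[0,1]$. An MDP $\mathcal M$ has mean rewards $r$, transition probabilities $p$, policy values $V^\pi_{\mathcal M}$ and optimal value $V^*_{\mathcal M}$. We write $\|\cdot\|$ for the maximum norm and $(pV)(s,a):=\sum_{s'}p(s'|s,a)V(s')$. The *loss* of a policy and the *distance* between two MDPs at a function $V$ are

$$
\ell(\pi,\mathcal M):=\|V^*_{\mathcal M}-V^\pi_{\mathcal M}\|,\qquad 
d(\mathcal M,\mathcal M';V):=\|r-r'\|+\gamma\|(p-p')V\|.
$$

Thus $\pi$ is $\epsilon$-optimal for $\mathcal M$ when $\ell(\pi,\mathcal M)\le\epsilon$.

**Transfer setting.** There is a set $\Theta$ of $k$ tasks, and the target is $\mathcal M_{\theta^*}$ for an unknown $\theta^*\in\Theta$. A query to $(s,a)$ returns a fresh sample $(U,S')$ of the reward and next state in the target. For each $\theta\in\Theta$, the agent knows an approximate MDP $\widetilde{\mathcal M}_\theta$ and a fixed optimal policy $\tilde\pi^*_\theta$ for it. Quantities computed in $\widetilde{\mathcal M}_\theta$ carry a tilde and the subscript $\theta$.

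**Statistics.** PTUM looks at a sample only through $k+1$ functions,

$$
f_r(U,S'):=U,\qquad f_\theta(U,S'):=\widetilde V^*_\theta(S')\quad(\theta\in\Theta),
$$

which we call *statistics*. A statistic $f$ takes values in $[0,b_f]$, where $b_f=1$ for $f_r$ and $b_f=1/(1-\gamma)$ otherwise. Its mean and standard deviation at $(s,a)$ are $\mu^f(s,a),\sigma^f(s,a)$ in the target and $\tilde\mu^f_\theta(s,a),\tilde\sigma^f_\theta(s,a)$ in $\widetilde{\mathcal M}_\theta$. Appendix A translates this notation into that of TPR.

## 3. Policy Transfer by Pairwise Agreement

We start with the hypotheses on the approximate models.

**Assumption 1 (Model uncertainty).** For each statistic $f$, the agent knows constants $\Delta_f,\Delta'_f$ such that

$$
\|\mu^f-\tilde\mu^f_{\theta^*}\|\le\Delta_f,\qquad \|\sigma^f-\tilde\sigma^f_{\theta^*}\|\le\Delta'_f .
$$

We denote the largest of these constants by $\Delta$.

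This is Assumption 1 of TPR, required here for the target only. As in their Lemmas 3 and 14, where the bound on standard deviations is respectively used and established, both standard deviations refer to the same function $\widetilde V^*_\theta$.

**Assumption 2 (Uncertainty on transferred policies).** For every $\theta\in\Theta$ and $\pi=\tilde\pi^*_\theta$, we have $\|(p_{\theta^*}-\tilde p_{\theta^*})\widetilde V^\pi_{\theta^*}\|\le\Delta$.

TPR do not list this inequality among their hypotheses, but they use it to prove their correctness lemma (Lemma 9). It holds whenever the transition error is at most $\Delta$ for all functions with values in $[0,1/(1-\gamma)]$, which is the kind of bound they derive for their learned models in Lemma 14. It plays no role in the sample complexity.

### 3.1 The PTUM Algorithm

We recall the algorithm without modification. Its inputs are an accuracy $\epsilon>0$, a confidence $\delta\in(0,1)$ and a budget $n\ge1$. Define

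$$
L:=\log\frac{8SAn(k+1)}{\delta},\qquad 
\epsilon':=\epsilon-\frac{2\Delta(1+\gamma)}{1-\gamma},\qquad 
\kappa_\epsilon:=\frac{(1-\gamma)\epsilon'}{4}.
$$

PTUM enters the *transfer mode* when $\Delta<\frac{\epsilon(1-\gamma)}{4(1+\gamma)}$, which implies $\kappa_\epsilon>0$. It then sets $\bar\Theta_0=\Theta$ and repeats four steps for $t=1,\dots,n$.

**Step 1. Estimating the statistics.** Let $N_t(s,a)$ count the queries to $(s,a)$ before round $t$. When $N_t(s,a)\ge2$, let $\hat\mu^f_t(s,a)$ be the sample mean of $f$ and $\hat\sigma^f_t(s,a)^2$ its unbiased sample variance.

**Step 2. Testing the models.** The *active set* $\bar\Theta_t$ consists of those $\theta\in\bar\Theta_{t-1}$ that satisfy, for every statistic $f$ and every pair with $N:=N_t(s,a)\ge2$,

$$
|\hat\mu^f_t(s,a)-\tilde\mu^f_\theta(s,a)|\le\hat\sigma^f_t(s,a)\sqrt{\frac{2L}{N}}+\frac{7b_fL}{3(N-1)}+\Delta_f, \tag{1}
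$$

$$
|\hat\sigma^f_t(s,a)-\tilde\sigma^f_\theta(s,a)|\le b_f\sqrt{\frac{2(L-\log2)}{N-1}}+\Delta'_f. \tag{2}
$$

**Step 3. Stopping.** If some active $\theta$ satisfies $\ell(\tilde\pi^*_\theta,\widetilde{\mathcal M}_{\theta'})\le\epsilon'$ for all active $\theta'$, stop and return $\tilde\pi^*_\theta$.

**Step 4. Querying.** Otherwise, query a pair $(S_t,A_t)$ that maximizes the *index* $\max_{\theta,\theta'\in\bar\Theta_t}\mathcal I_{s,a}(\theta,\theta')$, where $\mathcal I$ is defined next.

**Definition 1 (Information; TPR).** Let $g_f:=\big[|\tilde\mu^f_\theta(s,a)-\tilde\mu^f_{\theta'}(s,a)|-8\Delta\big]_+$. Then

$$
\mathcal I_{s,a}(\theta,\theta'):=\max_{f\in\{f_r,f_\theta\}}\min\left\{\frac{g_f^2}{\tilde\sigma^f_\theta(s,a)^2},\ \frac{g_f}{b_f}\right\},
$$

where the minimum is read as $g_f/b_f$ if the standard deviation vanishes.

Ties in Step 4 are broken in a fixed order, so the query changes only when the active set does. The original proof relies on the same convention. If the transfer mode is not entered or the budget runs out, PTUM calls a generic PAC algorithm. Like TPR, we analyze only the transfer mode.

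### 3.2 Sample Complexity Analysis

Let $\tau$ be the number of queries made in Step 4. Following TPR, define

$$
\Theta_\epsilon:=\Big\{\theta\in\Theta:\ \|\tilde r_\theta-\tilde r_{\theta^*}\|>\kappa_\epsilon\ \text{ or }\ \gamma\|(\tilde p_\theta-\tilde p_{\theta^*})\widetilde V^*_{\theta^*}\|>\kappa_\epsilon\Big\}.
$$

**Theorem 1.** *Suppose that Assumption 1 holds and that PTUM enters the transfer mode. With probability at least $1-\delta$, both of the following hold.*

*(i) The number of queries satisfies*

$$
\tau\le\frac{24\min\{SA,k-1\}\,L}{\mathcal I_\epsilon},\qquad 
\mathcal I_\epsilon:=\min_{\theta\in\Theta_\epsilon}\max_{s,a}\mathcal I_{s,a}(\theta^*,\theta). \tag{3}
$$

*In particular, Step 3 returns a policy if $n$ exceeds this bound.*

*(ii) Under Assumption 2, any policy returned by Step 3 is $\epsilon$-optimal for $\mathcal M_{\theta^*}$.*

The bound is read as $0$ if $\Theta_\epsilon$ is empty and as $+\infty$ if $\mathcal I_\epsilon=0$. The proof is in Appendix B. Since a min-max is at least the corresponding max-min, (3) implies the bound of TPR,

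$$
\tau\le\frac{128\min\{SA,k\}\,L}{\max_{s,a}\min_{\theta\in\Theta_\epsilon}\mathcal I_{s,a}(\theta^*,\theta)}.
$$

Their bound is finite only if a single pair separates the target from all of $\Theta_\epsilon$, whereas (3) allows a different pair for each model.

### 3.3 Discussion

The proof is organized around one inequality (Lemma 3). In every round and for every realization of the samples,

$$
\big(N_t(s,a)+1\big)\,\mathcal I_{s,a}(\theta,\theta')\le 24L\qquad\text{for all }\theta,\theta'\in\bar\Theta_t\text{ and all }(s,a). \tag{4}
$$

It holds because two active models are close to the same empirical mean, and it does not involve the target. Until the algorithm stops, the index of the queried pair is at least $\mathcal I_\epsilon$, so no pair receives more than $24L/\mathcal I_\epsilon$ queries. The active set takes at most $k-1$ values during this time, so at most $\min\{SA,k-1\}$ pairs are queried.

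Beyond the concentration inequalities, the original proof uses seven lemmas, a corollary and two counting arguments. Ours uses three short lemmas and one count. Several ingredients remain those of TPR: the union bound that keeps the target active, the estimate of the confidence radius in their Lemma 4, the role of $\Theta_\epsilon$ in stopping, and the observation that queries change only after eliminations. The difference is that we apply the radius estimate to the two models that attain the index. This removes the farthest and closest models, the positive-index and fundamental lemmas (their Lemmas 7 and 8), and the separate accounting of elimination phases.

## 4. Transferring without Assumption 2

Assumption 1 controls the transition error only on optimal value functions. The returned policy, however, may be suboptimal in $\widetilde{\mathcal M}_{\theta^*}$. A mistake that it makes once in the approximate model can then be repeated forever in the target.

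**Proposition 1.** *For all $\gamma,\epsilon\in(0,1)$, there is an instance with $S=A=k=2$ in which Assumption 1 holds for both tasks with $\Delta=0$, and PTUM always returns a policy with loss $\epsilon/(1-\gamma)$ in the target.*

Hence the $\epsilon$-optimality claim in Theorem 1 of TPR is false under their printed hypotheses. The next result shows that this example is the worst case, and that the following stopping rule avoids it.

**Step 3′.** If some active $\theta$ satisfies $d(\widetilde{\mathcal M}_\theta,\widetilde{\mathcal M}_{\theta'};\widetilde V^*_\theta)\le2\kappa_\epsilon$ for all active $\theta'$, stop and return $\tilde\pi^*_\theta$.

**Theorem 2.** *Suppose that Assumption 1 holds and that the transfer mode is entered.*

*(i) With probability at least $1-\delta$, PTUM satisfies (3) and any policy returned by Step 3 is $\epsilon/(1-\gamma)$-optimal for $\mathcal M_{\theta^*}$.*

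*(ii) With probability at least $1-\delta$, PTUM with Step 3′ in place of Step 3 satisfies (3) and any policy returned by Step 3′ is $\epsilon$-optimal for $\mathcal M_{\theta^*}$.*

Both results are proved in Appendix C, with no further lemmas.

## 5. Related Works

The closest work is that of TPR, to whom the algorithm, the information measure and the form of the bound are due. We know of no proof of their theorem other than their own. Dyagilev et al. (2008) eliminate candidate MDPs by sequential likelihood-ratio tests, and Brunskill & Li (2013) identify a task among previously learned ones. Chen et al. (2022) and Mutti & Tamar (2024) sample where two candidate MDPs differ most and discard one of them. They work with exactly known, separated models and study regret. The adaptive choice of experiments goes back to Chernoff (1959), and Vershinin et al. (2025) give a recent elimination-based version.

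The principle behind (4) is not new. Russo & Van Roy (2013) bound how often the width of a confidence set can be large at the chosen action, and (4) is a tabular, variance-weighted bound of this kind. Khanzadeh et al. (2026) likewise prove that an elimination procedure terminates by noting that survivors agree on past queries. Lemma 4 is the standard contraction form of the simulation lemma (Puterman, 1994; Kearns & Singh, 2002). Finally, Proposition 1 reflects the value equivalence principle of Grimm et al. (2020): two models can agree on a given set of value functions while having very different dynamics.

## 6. Conclusion

We derived the sample complexity of PTUM from a deterministic bound on the disagreement between active models, which shortens the proof and improves the bound. We also identified the hypothesis that its correctness claim needs, determined the exact guarantee without it, and gave a stopping rule that makes it unnecessary. Since (4) does not depend on how the queries are chosen, it may also help in analyzing variants of PTUM that must reach informative states without a generative model.

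## A. Notation

| This paper | TPR, for $f=f_r$ | TPR, for $f=f_{\theta'}$ |
|---|---|---|
| $\tilde\mu^f_\theta(s,a)$ | $\tilde r_\theta(s,a)$ | $\tilde p_\theta(s,a)^{T}\widetilde V^*_{\theta'}$ |
| $\tilde\sigma^f_\theta(s,a)$ | $\tilde\sigma^r_\theta(s,a)$ | $\tilde\sigma^p_\theta(s,a;\theta')$ |
| $\Delta_f,\ \Delta'_f$ | $\Delta^r_{\max},\ \Delta^{\sigma_r}_{\max}$ | $\Delta^p_{\max},\ \Delta^{\sigma_p}_{\max}$ |
| Right side of (1) | $C^r_{t,\delta}(s,a)$ | $C^p_{t,\delta}(s,a;\theta')$ |
| Right side of (2) | $C^{\sigma_r}_{t,\delta}(s,a)$ | $C^{\sigma_p}_{t,\delta}(s,a)$ |

## B. Analysis of the PTUM Algorithm

### B.1 Definitions and Assumptions

Throughout, Assumption 1 holds and the algorithm is in the transfer mode. Let $E$ be the event that $\theta^*$ is active in every executed round. Note that $L\ge\log16>2$, and that $\theta^*\notin\Theta_\epsilon$ because $\kappa_\epsilon>0$.

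### B.2 Concentration Inequalities

The following is the rescaled, two-sided form of Theorems 4 and 10 of Maurer & Pontil (2009).

**Lemma 1 (Empirical Bernstein bounds).** *Consider $N\ge2$ i.i.d. variables in $[0,b]$ with mean $\mu$ and standard deviation $\sigma$. Let $\hat\mu$ be their sample mean and $\hat\sigma^2$ their unbiased sample variance. For every $x>0$,*

$$
\mathbb P\left\{|\hat\mu-\mu|>\hat\sigma\sqrt{\frac{2x}{N}}+\frac{7bx}{3(N-1)}\right\}\le4e^{-x},\qquad
\mathbb P\left\{|\hat\sigma-\sigma|>b\sqrt{\frac{2x}{N-1}}\right\}\le2e^{-x}.
$$

### B.3 Lemmas

The first lemma is the only probabilistic step.

**Lemma 2 (The target survives).** $\mathbb P\{E\}\ge1-\delta$.

*Proof.* Draw $n$ samples for each pair in advance, and reveal them in order as the pair is queried. Fix a pair, a statistic and $N\in\{2,\dots,n\}$. Apply Lemma 1 to the first $N$ samples, with $x=L$ for the mean and $x=L-\log2$ for the standard deviation. The probability that either deviation occurs is at most $8e^{-L}$. By the union bound, the probability that a deviation occurs for some pair, statistic and $N$ is at most $8SA(k+1)ne^{-L}=\delta$. If none occurs, Assumption 1 and the triangle inequality show that $\theta^*$ always satisfies (1) and (2). ∎

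Next we prove the inequality on which the analysis rests.

**Lemma 3 (Active models agree).** *Inequality (4) holds in every round.*

*Proof.* Write $N=N_t(s,a)$ and $I=\mathcal I_{s,a}(\theta,\theta')$. Let $f$ attain the maximum in Definition 1, and abbreviate $g=g_f$, $b=b_f$, $\sigma=\tilde\sigma^f_\theta(s,a)$ and $\hat\sigma=\hat\sigma^f_t(s,a)$. Since $I\le g/b\le1$ and $L>2$, the claim is immediate if $I=0$ or $N\le2L+1$.

Otherwise, $g>0$ and $w:=\sqrt{2L/(N-1)}<1$. Since $\theta$ satisfies (2), we have $\hat\sigma\le\sigma+bw+\Delta$. Since both $\theta$ and $\theta'$ satisfy (1),

$$
g+8\Delta=|\tilde\mu^f_\theta(s,a)-\tilde\mu^f_{\theta'}(s,a)|
\le2\hat\sigma w+\tfrac73bw^2+2\Delta
\le2\sigma w+\tfrac{13}3bw^2+4\Delta .
$$

The definition of $I$ gives $\sigma\le g/\sqrt I$ and $b\le g/I$. Substituting these bounds, dropping the terms in $\Delta$ and dividing by $g$, we obtain

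$$
1\le2y+\tfrac{13}3y^2,\qquad y:=w/\sqrt I.
$$

The right side increases with $y$ and equals $0.99$ at $y=0.3$. Hence $y>0.3$, and $(N-1)I=2L/y^2<23L$. Adding $2I\le2<L$ proves the claim. ∎

The last lemma serves for both stopping and correctness.

**Lemma 4 (Change of model).** *For any two MDPs $\mathcal M,\mathcal M'$ and any policy $\pi$,*

$$
\ell(\pi,\mathcal M')\le\ell(\pi,\mathcal M)+\frac{d(\mathcal M,\mathcal M';V^*_{\mathcal M})+d(\mathcal M,\mathcal M';V^\pi_{\mathcal M})}{1-\gamma}.
$$

*In particular, if $\pi$ is optimal for $\mathcal M$, then $\ell(\pi,\mathcal M')\le 2d(\mathcal M,\mathcal M';V^*_{\mathcal M})/(1-\gamma)$.*

*Proof.* Let $T,T'$ be either the Bellman optimality operators of the two MDPs or their Bellman operators for $\pi$. Let $V,V'$ be the fixed points. In both cases $\|TV-T'V\|\le d(\mathcal M,\mathcal M';V)$ and $T'$ is a $\gamma$-contraction, so

$$
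\|V-V'\|\le\|TV-T'V\|+\|T'V-T'V'\|\le d(\mathcal M,\mathcal M';V)+\gamma\|V-V'\|.
$$

Thus $\|V-V'\|\le d(\mathcal M,\mathcal M';V)/(1-\gamma)$. The triangle inequality combines the two cases into the claim. ∎

### B.4 Sample Complexity Bounds

*Proof of Theorem 1.* By Lemma 2, it suffices to argue on the event $E$.

**Number of queries.** Every $\theta\notin\Theta_\epsilon$ satisfies

$$
d(\widetilde{\mathcal M}_{\theta^*},\widetilde{\mathcal M}_\theta;\widetilde V^*_{\theta^*})\le2\kappa_\epsilon, \tag{5}
$$

and so Lemma 4 gives $\ell(\tilde\pi^*_{\theta^*},\widetilde{\mathcal M}_\theta)\le4\kappa_\epsilon/(1-\gamma)=\epsilon'$. If no member of $\Theta_\epsilon$ is active, then $\theta^*$ meets the condition of Step 3 and the algorithm stops. Therefore, whenever a query is made, both $\theta^*$ and some member of $\Theta_\epsilon$ are active. This has two consequences.

First, the index of the queried pair is at least $\mathcal I_\epsilon$. Lemma 3, applied to the two models attaining this index, gives $(N_t(S_t,A_t)+1)\,\mathcal I_\epsilon\le24L$. So each pair is queried at most $24L/\mathcal I_\epsilon$ times.

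Second, the active sets in rounds with a query are nested and have between $2$ and $k$ elements, so there are at most $k-1$ distinct ones. The active set determines the query, so at most $\min\{SA,k-1\}$ pairs are ever queried.

Multiplying the two bounds gives (3). A run that never stops makes $n$ queries, which is impossible if $n$ exceeds the bound.

**Correctness.** Let $\pi$ be the returned policy. Since $\theta^*$ is active, Step 3 ensures that $\ell(\pi,\widetilde{\mathcal M}_{\theta^*})\le\epsilon'$. Apply Lemma 4 with $\mathcal M=\widetilde{\mathcal M}_{\theta^*}$ and $\mathcal M'=\mathcal M_{\theta^*}$. By Assumptions 1 and 2, both distances are at most $(1+\gamma)\Delta$. Hence

$$
\ell(\pi,\mathcal M_{\theta^*})\le\epsilon'+\frac{2(1+\gamma)\Delta}{1-\gamma}=\epsilon. \qquad ∎
$$

## C. Analysis without Assumption 2

*Proof of Proposition 1.* Let $\Theta=\{\theta^*,\theta\}$, with states $s_0,s_1$ and actions $a_1,a_2$. Rewards and transitions are deterministic. In every model, $s_1$ is absorbing and pays $1$ under both actions. At $s_0$, the reward and next state are as follows.

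| Model | Action $a_1$ | Action $a_2$ |
|---|---|---|
| $\mathcal M_{\theta^*}$ | $(1,\ s_1)$ | $(1-\epsilon,\ s_0)$ |
| $\widetilde{\mathcal M}_{\theta^*}$ | $(1,\ s_1)$ | $(1-\epsilon,\ s_1)$ |
| $\mathcal M_\theta=\widetilde{\mathcal M}_\theta$ | $(0,\ s_1)$ | $(1,\ s_1)$ |

The approximate rewards are exact, all standard deviations vanish, and every optimal value function is the constant $1/(1-\gamma)$. So Assumption 1 holds for both tasks with $\Delta=0$, the transfer mode is entered, and $\epsilon'=\epsilon$.

In round 1 both models are active. The policy $\tilde\pi^*_{\theta^*}$ plays $a_1$ at $s_0$ and has loss $1>\epsilon$ in $\widetilde{\mathcal M}_\theta$. The policy $\tilde\pi^*_\theta$ plays $a_2$ at $s_0$, and has loss $0$ in $\widetilde{\mathcal M}_\theta$ and loss $\epsilon$ in $\widetilde{\mathcal M}_{\theta^*}$. Step 3 must therefore return $\tilde\pi^*_\theta$. In the target, this policy stays at $s_0$ forever and earns $1-\epsilon$ per step, so its loss is $\epsilon/(1-\gamma)$. ∎

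*Proof of Theorem 2.* Lemmas 2 and 3 do not depend on the stopping rule, so we again argue on $E$.

**Part (i).** The proof of (3) did not use Assumption 2. For the returned policy $\pi$, the function $W:=\widetilde V^*_{\theta^*}-\widetilde V^\pi_{\theta^*}$ takes values in $[0,\epsilon']$, so $\|(p_{\theta^*}-\tilde p_{\theta^*})W\|\le\epsilon'$. By Assumption 1, the distance between $\widetilde{\mathcal M}_{\theta^*}$ and $\mathcal M_{\theta^*}$ is at most $(1+\gamma)\Delta$ at $\widetilde V^*_{\theta^*}$. It is therefore at most $(1+\gamma)\Delta+\gamma\epsilon'$ at $\widetilde V^\pi_{\theta^*}$. Lemma 4 gives

$$
\ell(\pi,\mathcal M_{\theta^*})\le\epsilon'+\frac{2(1+\gamma)\Delta+\gamma\epsilon'}{1-\gamma}=\epsilon+\frac{\gamma\epsilon'}{1-\gamma}\le\frac{\epsilon}{1-\gamma}.
$$

**Part (ii).** By (5), $\theta^*$ meets the condition of Step 3′ whenever no member of $\Theta_\epsilon$ is active. This is the only property of the stopping rule used to prove (3), so that bound still holds. Suppose that $\tilde\pi^*_\theta$ is returned. Step 3′ with $\theta'=\theta^*$, together with Assumption 1 for the statistics $f_r$ and $f_\theta$, gives

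$$
d(\widetilde{\mathcal M}_\theta,\mathcal M_{\theta^*};\widetilde V^*_\theta)\le2\kappa_\epsilon+(1+\gamma)\Delta=\frac{(1-\gamma)\epsilon}{2}.
$$

Since $\tilde\pi^*_\theta$ is optimal for $\widetilde{\mathcal M}_\theta$, Lemma 4 yields $\ell(\tilde\pi^*_\theta,\mathcal M_{\theta^*})\le\epsilon$. ∎
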